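# A Distribution-Free Control Chart for Smooth Profile Shifts That Attains the Sharp Detection Boundary for Regular Error Densities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zou, Qiu and Hawkins (2009) introduced an adaptive change-point chart for nonparametric profiles. They proved a sufficient condition, with an unspecified constant, for consistency of the underlying test at a known change point. This paper finds the exact first-order detection boundary, both for that testing problem and for sequential monitoring. For a fixed design and i.i.d. errors, we construct a randomized chart whose in-control run length is exactly geometric for every regression function and every error distribution. Its power is studied as the number of design points grows, for a continuous in-control function and bounded shifts in Sobolev ellipsoids with a small ball removed. The delay considered is at most the in-control average run length and at most a constant multiple of the pre-change sample length. The chart detects all shifts above an explicit boundary governed by the Fisher information of the errors, without knowing the change point, the in-control function, the error distribution, or the size and smoothness of the shift. For regular error densities, lower bounds show that the boundary is sharp, including its constant and the price of adapting over a range of smoothness classes.

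**Key words and phrases:** Adaptive smoothing, Change point, Detection boundary, Fisher information, Permutation test, Profile monitoring, Statistical process control.

## 1. Introduction

The output of a production process is often recorded as a curve, or profile. Monitoring then means deciding, after each new curve, whether the mean curve has left its in-control (IC) state. A chart should raise false alarms at a prescribed rate and, subject to this, detect a shift as early as the data permit.

Linear profiles are treated by Kang and Albin (2000), and Woodall *et al.* (2004) survey the early literature. Charts for nonparametric profiles include those of Zou, Tsung and Wang (2008), Qiu and Zou (2010), and Wei, Zhao and Lin (2012).

Zou, Qiu and Hawkins (2009), called ZQH below, combine the change-point scheme of Hawkins, Qiu and Kang (2003) with the bandwidth selector of Guerre and Lavergne (2005). Their main theoretical result is their Proposition 2. Suppose that $\tau$ IC profiles are followed by $d$ profiles shifted by a function $\delta$, all observed at $n$ points, and put

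$$N=\frac{n\tau d}{\tau+d}. \tag{1.1}$$

Let $\rho$ and $L$ be the $L_2$ norms of $\delta$ and $\delta''$, and let $\sigma^2$ be the error variance. For errors with four moments, and $L$ in a certain range, their test at the true split is consistent when

$$\rho^2\ge c\,L^{2/9}\big(\sigma^2\sqrt{\ln\ln n}\,/N\big)^{8/9} \tag{1.2}$$

with $c$ large enough.

This leaves four questions. First, (1.2) concerns one test at a known change point, and it gives no delay for the chart. Second, the best constant is not identified. Third, the errors enter through $\sigma^2$, which wastes information unless they are normal. Fourth, the IC run length is controlled only through a bootstrap approximation.

Parts of these questions have been answered in other models. For a fixed sample in Gaussian white noise, Ermakov (1990) found the exact constant, and Spokoiny (1996) found the iterated-logarithm price of adaptation. Ingster and Suslina (2003, Chapter 7) and Ji and Nussbaum (2012) give sharp adaptive results, while Ermakov (2022) and Kim (2026) treat small error probabilities. We claim no novelty for the fixed-sample Gaussian case. For non-Gaussian regression, Rohde (2008) studies signed-rank tests in the supremum norm, with a lower bound involving Fisher information.

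For changes in a high-dimensional mean, Liu, Gao and Samworth (2021) and Li *et al.* (2025) study retrospective testing, and Moen (2025) and Tang *et al.* (2026) obtain delay rates. Bastian, Kutta and Langer (2026) monitor a nonparametric regression, with asymptotic false alarm control and consistency against fixed alternatives. Liu *et al.* (2026) obtain first-order optimal delays for sparse shifts in a finite basis under a known Gaussian model. Bhattacharyya and Ramdas (2026) study optimal distribution-free detection with conformal martingales. To our knowledge, the sharp boundary has not been found for monitoring Sobolev shifts when the IC function and the error distribution are unknown.

We address the four questions with a single chart, whose IC run length is exactly geometric with mean $1/\alpha$. Consider bounded shifts of size at least $\rho$ in a Sobolev ellipsoid of order $s$ and radius $L$, and let $R=(L/\rho)^{1/s}$. Suppose that the IC function is continuous, that $R\to\infty$, $R=O(n)$ and $R\rho^2\to0$, and that $d\le1/\alpha$ and $d=O(\tau)$. Then the chart detects these shifts within $d$ profiles, with probability tending to one, once

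$$\mathcal K\ge(1+\epsilon)\ln\frac{\ln R}{\alpha d}.$$

Here $\epsilon>0$ is any fixed number, and $\mathcal K$ is an explicit information number that depends on the errors only through their Fisher information. For regular error densities, no chart with the same false alarm rate can replace $1+\epsilon$ by $1-\epsilon$ over a polynomial range of $R$.

The chart is described in Section 2, and its properties are stated in Section 3. Section 4 gives explicit boundaries and the comparison with (1.2). Section 5 discusses limitations. The proofs are in the Appendix.

## 2. Methodology

Subsection 2.1 constructs a test for one split. Subsection 2.2 turns it into a chart, Subsection 2.3 sets the control limits, and Subsection 2.4 comments on computation.

### 2.1. Change-point model and a score-based likelihood ratio test

At fixed points $x_1,\dots,x_n\in[0,1]$, we observe

$$y_{ij}=g(x_i)+\delta(x_i)1\{j>\tau\}+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,2,\dots, \tag{2.1}$$

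where the errors are i.i.d. with distribution $F$. No moments are assumed. We identify functions with their vectors of values at the design points, and write $\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$, $\|u\|_n^2=\langle u,u\rangle_n$ and $\|u\|_\infty=\max_i|u_i|$.

Let $\phi_1,\dots,\phi_n$ be orthonormal for $\langle\cdot,\cdot\rangle_n$, with frequencies $0=\omega_1\le\dots\le\omega_n$, and put $\theta_r(u)=\langle u,\phi_r\rangle_n$. The *cosine basis* has $\omega_r=\pi(r-1)$, $\phi_1=1$, and $\phi_r(x_i)=\sqrt2\cos\{\omega_r(i-1/2)/n\}$ for $r>1$. A spline basis suited to the setting of ZQH is given in Remark A1.

Fix a split $1\le k<t$ and a score function $\psi$, and let $z_{ij}=\psi(x_i,y_{ij})$. Denote the mean and the unbiased sample variance of $z_{i1},\dots,z_{ij}$ by $\bar z_{ij}$ and $\hat\sigma^2_{ij}$. Put

$$m=\frac{k(t-k)}t,\qquad b_j=\frac{k^2}{j(j-1)},\qquad \xi_{ij}=k(\bar z_{ij}-\bar z_{i,j-1}),$$

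so that $\sum_{j=k+1}^tb_j=m$. Define

$$Z_i=\frac1{\sqrt m}\sum_{j=k+1}^t\xi_{ij},\qquad A_i=\frac1{3m}\sum_{j=k+1}^t\big(\xi_{ij}^2+2b_j\hat\sigma_{ij}^2\big).$$

Thus $Z_i$ is $\sqrt m$ times the difference between the mean scores after and before the split, and $A_i$ estimates its variance.

For weights $w_r\in[0,1)$, let $\mathbf W=n^{-1}\sum_rw_r\phi_r\phi_r^T$. Also let $\mathbf A=\mathrm{diag}(A_i)$ and $\kappa(w)=-w-\ln(1-w)$. The basic statistic is

$$Q_{k,t}(\psi,w)=\mathbf Z^T(\mathbf W+\mathbf W^2-\mathbf{WAW})\mathbf Z-\mathrm{tr}(\mathbf{WA})-\sum_r\kappa(w_r). \tag{2.2}$$

When $\mathbf A$ is the identity, this is twice a Gaussian mixture log-likelihood ratio.

We adapt by maximizing over two countable lists. The scores $\psi_1,\psi_2,\dots$ consist of $\psi_1(x,y)=\frac12\tanh y$ and all functions $\chi(y-\tilde g(x))$. Here $\tilde g$ is a polynomial with rational coefficients, and $\chi$ is a compactly supported cubic spline with simple rational knots and rational coefficients. The weights have the form used by Pinsker (1980):

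$$w_r=\lambda\{1-(h\omega_r)^{2j_1/q}\}_+,\qquad h=e^{-j_2/q},\qquad \lambda=e^{j_3/q}h^{1/2}<1, \tag{2.3}$$

where $q,j_1,j_2,j_3$ are positive integers. Give these weights, paired with the score $\psi_{j_4}$, the mass

$$p=p_0\{q^2j_1^2\,j_2\ln^2(j_2+1)\,j_3^2j_4^2\}^{-1},$$

where $p_0$ makes the sum over all quintuples of positive integers equal to one. The adaptive statistic is

$$\Lambda_{k,t}=\sup_{q,j_1,\dots,j_4}\big\{\tfrac12Q_{k,t}(\psi_{j_4},w)+\ln p\big\}. \tag{2.4}$$

The level-$\beta$ test at the split $k$ rejects when $\Lambda_{k,t}\ge\ln(1/\beta)$.

### 2.2. Phase II SPC

Suppose that the first $m_0\ge1$ profiles are IC, and let $\alpha\in(0,1)$ be the desired false alarm rate. Let $U_{k,t}$ be independent uniform variables on $(0,1)$, independent of the data. With $\nu=t-k$, define

$$V_{k,t}=\frac{\nu}{(1+\nu^2U_{k,t})^2\{1-\log_2(\alpha\nu)\}^2},\qquad M_t=\max_{\max(m_0,\,t-1/\alpha)\le k<t}(\Lambda_{k,t}+\ln V_{k,t}).$$

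The chart signals at time

$$T=\inf\{t>m_0:M_t>H_t\}. \tag{2.5}$$

**Remark 1** Overlapping long windows carry nearly the same information. The factors $V_{k,t}$ concentrate the false alarm allowance on a sparse random set of them. A window of length $d$ is then tested at a level close to $\alpha d$ on the logarithmic scale, although the false alarm rate at each time remains $\alpha$. □

### 2.3. A permutation procedure for determining control limits

Call $(y_{i1},\dots,y_{it})$ the $i$th row of the data. Let $P_t^*$ be the law obtained by permuting each row uniformly and independently, and redrawing all the $U$'s. Once the rule has been defined at earlier times for every data array, let $H_t$ be the smallest number such that

$$P_t^*(M_t>H_t\mid T\ge t)=\alpha. \tag{2.6}$$

The limit $H_t$ depends only on the unordered rows. Conditional permutation limits of this kind were used by Chen, Zi and Zou (2016). What we need in addition is the deterministic bound on $H_t$ in Theorem 1.

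### 2.4. Practical considerations

*On truncating the lists:* All results remain true if (2.4) is restricted to $q,j_1,j_4\le q_n$ and $j_2\le q_n\ln n$, for any $q_n\to\infty$ that leaves the list nonempty. For large $n$, the power proofs use only such indices. The supremum is then a finite maximum.

*On the control limits:* The recursion (2.6) is expensive. By Theorem 1, the constant limit $\ln(5/\alpha)$ needs no resampling and gives an IC average run length of at least $1/\alpha$. The conditional power statements below refer to the limits (2.6).

## 3. Performance of the Chart

We begin with the IC behavior.

**Theorem 1** *Suppose that $\delta=0$ in (2.1). For every $n$, $g$ and $F$, the test based on (2.4) has level at most $\beta$, and*

$$\Pr(T>t)=(1-\alpha)^{t-m_0},\qquad t\ge m_0.$$

*Moreover, $H_t\le\ln(5/\alpha)$ for every data array.*

The remaining results are asymptotic as $n\to\infty$. The distribution $F$, the function $g_0$, and the constants $B$, $s_0$ and $s_1$ below are fixed. The other model parameters may depend on $n$. The alternatives are

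$$\Theta(s,L,\rho)=\Big\{\delta:\ \sum_r\omega_r^{2s}\theta_r^2(\delta)\le L^2,\ \ \|\delta\|_n\ge\rho,\ \ \|\delta\|_\infty\le B\Big\},\qquad R=(L/\rho)^{1/s}.$$

Following Huber (1964), define the Fisher information by

$$\mathcal I(F)=\sup_\chi\frac{\{E\chi'(\varepsilon)\}^2}{E\chi^2(\varepsilon)},$$

where $\chi$ ranges over compactly supported $C^1$ functions with $E\chi^2(\varepsilon)>0$. It equals $\int(f')^2/f$ when $F$ has an absolutely continuous density $f$, and it is infinite otherwise.

**Conditions:**

(C1) $\omega_r\le Br$ for all $r$, and $\sum_{r:\,\omega_r\le z}\phi_r^2(x_i)\le Bz$ for all $i$ and all $z\ge1$.

(C2) $0<s_0\le s\le s_1$, $R\to\infty$, $R=O(n)$, and $R\rho^2\to0$.

(C3) $\|g-g_0\|_\infty\to0$, where $g_0$ is continuous on $[0,1]$.

(C4) $\alpha\le1/2$, $\tau\ge m_0$, $1\le d\le1/\alpha$, and $d=O(\tau)$.

(C5) $F$ has a positive density $f$, and $\mathcal I(F)<\infty$. As $a,b\to0$, the functions $D_a(y)=\{f(y-a)/f(y)-1\}/a$ satisfy

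$$ED_a(\varepsilon)D_b(\varepsilon)=\mathcal I(F)+O(|a|+|b|),\qquad E|D_a(\varepsilon)|^5=O(1).$$

**Remark 2** The cosine basis satisfies C1 for any $B\ge\pi$. For fixed $L$ and $s>1/2$, the condition $R\rho^2\to0$ just says that $\rho\to0$.

Condition C5 is used only for lower bounds. It holds if $f$ is positive and twice continuously differentiable, with $f'/f$ and $\sup_{|a|\le1}|f''(\cdot-a)|/f$ in $L_5(F)$, because then $D_a=-f'/f+O(|a|)$ in $L_5(F)$. This covers the normal, logistic and Student laws, including the Cauchy. It also holds for the Laplace law, where $D_a$ is bounded and equals $\mathrm{sign}(y)+O(|a|)$ outside an interval of length $|a|$. □

Fix a finite number $\mathcal I\in(0,\mathcal I(F)]$. With $N$ as in (1.1), put $X=N\mathcal I\rho^2$ and $Y=N\mathcal IL^2=XR^{2s}$. Let $\Psi(v)=v-\ln(1+v)$, and define

$$\mathcal K=\mathcal K(X,Y)=\min\Big\{\frac12\sum_r\Psi(v_r):\ v_r\ge0,\ \sum_rv_r\ge X,\ \sum_r\omega_r^{2s}v_r\le Y\Big\}. \tag{3.1}$$

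This is the Kullback–Leibler form of the extremal problem of Ermakov (1990), which has $v^2/2$ in place of $\Psi(v)$.

**Theorem 2** *Assume C1–C3, with $F$ arbitrary. Let $\beta\in(0,1]$, and suppose that*

$$\liminf\frac{\mathcal K}{\ln(\beta^{-1}\ln R)}>1.$$

*Then the following hold uniformly over $\delta\in\Theta(s,L,\rho)$.*

*(i) $\Pr\{\Lambda_{\tau,\tau+d}\ge\ln(1/\beta)\}\to1$.*

*(ii) If C4 holds and $\beta=\alpha d$, then $\Pr(T\le\tau+d\mid T>\tau)\to1$.*

For the converse, consider $J\ge1$ classes $\Theta_l=\Theta(s^{(l)},L_l,\rho_l)$ with $s^{(l)}\in[s_0,s_1]$, and with corresponding values $R_l$ and $\mathcal K_l$. Suppose that

$$R_1\to\infty,\qquad R_J=O(n),\qquad \min_{l<J}R_{l+1}/R_l\to\infty,\qquad \max_lR_l\rho_l^2\,\ln(eJ)\to0. \tag{3.2}$$

The third requirement is void when $J=1$.

**Theorem 3** *Assume C1, C5 and (3.2), and take $\mathcal I=\mathcal I(F)$. Let $\beta\in(0,1]$, and suppose that*

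$$\ln(J/\beta)\to\infty,\qquad \limsup\frac{\max_l\mathcal K_l}{\ln(J/\beta)}<1.$$

*The infima below are over $\delta\in\bigcup_l\Theta_l$ and over $g$ with $\|g-g_0\|_\infty\le\max_l(R_l\rho_l^2)^{1/4}$.*

*(i) For every level-$\beta$ test based on $\tau+d$ profiles, the infimum of the power is at most $\beta+o(1)$.*

*(ii) Assume C4, and let $\beta=\alpha d$. Let $T'$ be any chart, possibly randomized, such that $\Pr(T'=t\mid T'\ge t)\le\alpha$ in control for all $t$ and $g$. Then*

$$\inf\Pr(T'\le\tau+d\mid T'>\tau)\le1-(1-\alpha)^d+o(1).$$

The competitors in Theorem 3 may use $F$, $g_0$, $\tau$, $d$ and the list of classes. The value $1-(1-\alpha)^d$ is achieved by a chart that ignores the data.

**Remark 3** The two theorems match whenever $\ln(J/\beta)\sim\ln(\beta^{-1}\ln R_l)$. If $\ln\ln R=o\{\ln(1/\beta)\}$, this holds with $J=1$, so adaptation costs nothing to first order. Otherwise it holds when $\ln J\sim\ln\ln R_l$, as in both corollaries below. □

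## 4. Application to Sobolev Alternatives

Lemma 2 in the Appendix gives $\mathcal K\asymp X^2/(X+R)$, and $\mathcal K\sim X/2$ when $R=o(X)$. For the cosine basis with $X=o(R)$ and $R=o(n)$, it gives

$$\mathcal K\sim a_s\frac{X^2}R,\qquad a_s=\frac{\pi(2s+1)}{2(4s+1)^{1+1/(2s)}}. \tag{4.1}$$

Up to normalization, $a_s$ is Ermakov's constant.

**Corollary 1** *Use the cosine basis, and assume C3–C5. Fix $L>0$, $1/2<s_0<s_1$ and $\epsilon\in(0,1)$. Suppose that $N\le n^{3/2}$ and $\ln(1/\alpha)\le N^{o(1)}$. Put*

$$\rho_s=L^{1/(4s+1)}\left[\frac{\ln\{\ln N/(\alpha d)\}}{a_sN^2\mathcal I(F)^2}\right]^{s/(4s+1)}.$$

*Then $\Pr(T\le\tau+d\mid T>\tau)\to1$ uniformly over $\bigcup_{s_0\le s\le s_1}\Theta(s,L,(1+\epsilon)\rho_s)$. With $1-\epsilon$ in place of $1+\epsilon$, the bound of Theorem 3(ii) holds over this union.*

*Proof.* Put $\ell=\ln\{\ln N/(\alpha d)\}=N^{o(1)}$. Uniformly in $s$, we have $\ln R=\ln(N^2/\ell)/(4s+1)+O(1)$. Hence $R=o(n)$ and $X\asymp(R\ell)^{1/2}=o(R)$, while $R\rho^2=L^2R^{1-2s}$ is polynomially small in $N$. By (4.1), $\mathcal K\sim(1\pm\epsilon)^{4+1/s}\ell$. Apply Theorem 2 along any sequence of values of $s$. Apply Theorem 3 to $J=\lfloor\ln N/\ln\ln N\rfloor$ equally spaced values of $s$. □

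The range of $L$ in Proposition 2 of ZQH corresponds to $n^{1/8}\le R\le n^{1/3}$. For $s=2$, let $X_R$ solve $\mathcal K(X_R,X_RR^4)=\ln\ln n$. This number does not depend on $F$.

**Corollary 2** *Assume C1 and C3. Fix $\tau$, $d$, and $\beta,\epsilon\in(0,1)$. The test based on $\Lambda_{\tau,\tau+d}$ is uniformly consistent over the classes $\Theta(2,\rho R^2,\rho)$ with*

$$n^{1/8}\le R\le n^{1/3},\qquad \rho^2=(1+\epsilon)X_R/(N\mathcal I).$$

*If C5 holds, $\mathcal I=\mathcal I(F)$, and $1+\epsilon$ is replaced by $1-\epsilon$, then the bound of Theorem 3(i) holds over the union of these classes.*

*Proof.* The function $X\mapsto\mathcal K(X,XR^4)$ is convex and vanishes only at zero. So $X_R$ is well defined, and $\mathcal K/\ln\ln n$ is at least $1+\epsilon$ in the first case and at most $1-\epsilon$ in the second. Lemma 2 gives $X_R\asymp(R\ln\ln n)^{1/2}$, so $R\rho^2\le n^{-1/2+o(1)}$. Apply Theorem 2, and apply Theorem 3 with all the values $R_l=n^{1/8}(\ln n)^{l-1}\le n^{1/3}$. □

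This boundary has the order in (1.2), and it determines the constant. A guarantee that involves $F$ only through $\sigma^2$ must hold for normal errors. It therefore cannot improve on $\rho^2=\sigma^2X_R/N$ by a constant factor throughout this range of $R$. The threshold in Corollary 2 is smaller than that benchmark by the factor $\sigma^2\mathcal I(F)$. For the four error laws simulated by ZQH, the factor is as follows.

| Error law | Normal | $t(5)$ | Centered $\chi^2(5)$ | Uniform |
|---|---|---|---|---|
| $\sigma^2\mathcal I(F)$ | 1 | 1.25 | 5 | $\infty$ |

For uniform errors, the entry means that any fixed factor is attained. The last two laws violate C5, so only the upper bound is claimed for them.

## 5. Concluding Remarks

Under C1–C5, an exactly geometric IC run length is compatible with first-order optimal detection. The unknown error distribution costs nothing to first order. The unknown IC function replaces $d$ by $\tau d/(\tau+d)$. Unknown smoothness, over a polynomial range of $R$, adds $\ln\ln R$ to the required information $\ln\{1/(\alpha d)\}$.

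Our results concern the probability of detection within a given delay, and we do not bound the expected delay from above. The lists in (2.4) were chosen for generality, and their penalties may be substantial at moderate $n$. We make no claim about finite-sample power. Correlated errors, random designs, and lower bounds for irregular densities are not treated.

## Appendix: Technical Details

The constants $c,C>0$ do not depend on $n$ and may change from line to line. The constants $C_0$ and $C_1$ depend only on those in C1 and C2. Uniform statements are proved along arbitrary sequences of parameters, passing to subsequences when convenient.

Let $\mathbf P_z$ be the orthogonal projection onto the span of $\{\phi_r:\omega_r\le z\}$. For $z\ge1$, C1, the Cauchy–Schwarz inequality and duality give

$$(\mathbf P_z)_{ii}\le\frac{Bz}n,\quad \mathrm{tr}\,\mathbf P_z\le Bz,\quad \|\mathbf P_zu\|_\infty\le\sqrt{Bz}\,\|u\|_n,\quad \|\mathbf P_zu\|_n\le\frac{\sqrt{Bz}}n\sum_i|u_i|. \tag{A.1}$$

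We also use the following bound, obtained by expanding the quadratic form. If $\mathbf Z$ has mean $\mu$ and independent coordinates with bounded fourth central moments, and $0\preceq\mathbf W\preceq\mathbf I$, then

$$\mathrm{Var}(\mathbf Z^T\mathbf{WZ})\le C(\mu^T\mathbf W\mu+\mathrm{tr}\,\mathbf W^2). \tag{A.2}$$

**Remark A1** Suppose, as in ZQH, that the design points are the quantiles of a density $f_X$ bounded away from zero and infinity. Let $\Omega(u)$ be the minimum of $\int(v'')^2f_X$ over functions $v$ interpolating $u$. Let $(\omega_r^4,\phi_r)$ be the eigenpairs of this quadratic form relative to $\|u\|_n^2$. Then $\sum_r\omega_r^4\theta_r^2(\delta)\le\int(\delta'')^2f_X$, with no boundary conditions on $\delta$.

This basis satisfies C1. Take $r$ disjoint bumps of width $c/r$ centered at design points. On their span, $\Omega(u)\le Cr^4\|u\|_n^2$, so the min-max principle gives $\omega_r\le Cr$. Next let $u=\mathbf P_zu$ with $1\le z\le cn$, and take an interval of length $1/z$ containing $x_i$. On this interval, the minimizing interpolant is within $Cz^{-3/2}\Omega(u)^{1/2}\le Cz^{1/2}\|u\|_n$ of a linear function. The maximum of a linear function over the design points in the interval is at most $C$ times its root mean square there. Thus $u_i^2\le Cz\|u\|_n^2$, and this bound is trivial for $z>cn$. Maximizing over $u$ gives the second part of C1. □

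### A.1. In-control behavior

The first lemma combines an inequality of Delyon (2009) with the method of mixtures (de la Peña, Klass and Lai (2004)). Change detection based on expectation bounds of this kind is developed by Shin, Ramdas and Rinaldo (2024).

**Lemma 1** *For every data array, $E_t^*\exp(\Lambda_{k,t})\le1$.*

*Proof.* The function $\ln(1+x+x^2/3)-x+x^2/6$ vanishes at zero and has derivative $x^3/(9+9x+3x^2)$, so it is nonnegative. Hence every centered, square integrable variable $\xi$ satisfies

$$E\exp(\xi-\xi^2/6-E\xi^2/3)\le1.$$

Under $P_t^*$, let $\mathcal F_j$ be generated by the entries of row $i$ in positions $j+1,\dots,t$. Given $\mathcal F_j$, the value $z_{ij}$ is uniform on the remaining $j$ values. So $\xi_{ij}=k(z_{ij}-\bar z_{ij})/(j-1)$ has conditional mean zero and conditional variance $b_j\hat\sigma_{ij}^2$, and it is $\mathcal F_{j-1}$-measurable. Condition successively on $\mathcal F_{k+1},\dots,\mathcal F_t$, and use the independence of the rows. This gives

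$$E_t^*\exp(u^T\mathbf Z-u^T\mathbf Au/2)\le1\qquad\text{for all }u\in\mathbb R^n.$$

Integrate over $u\sim N(0,\mathbf W(\mathbf I-\mathbf W)^{-1})$. After completing the square, the integral of the exponential is

$$\exp\Big\{\frac12\mathbf Z^T\mathbf{WZ}+\frac12\sum_r\ln(1-w_r)\Big\}\,E_{u\sim N(\mathbf{WZ},\mathbf W)}\exp\{-u^T(\mathbf A-\mathbf I)u/2\}.$$

By Jensen's inequality, this is at least $\exp(Q_{k,t}/2)$. Thus $E_t^*\exp(Q_{k,t}/2)\le1$. Multiply by $p$ and sum over the lists. □

*Proof of Theorem 1.* In control, the conditional law given the unordered rows is $P_t^*$. The level of the test therefore follows from Lemma 1 and Markov's inequality.

Lemma 1 also shows that $\Lambda_{k,t}$ is finite. Since the $U_{k,t}$ are newly drawn at time $t$, the statistic $M_t$ has a continuous conditional law, and (2.6) has a solution. The law of the first $t-1$ profiles under $P_t^*$ is a mixture of laws $P^*_{t-1}$. By induction,

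$$P_t^*(T>t)=(1-\alpha)^{t-m_0}\quad\text{for every data array}. \tag{A.3}$$

This proves the geometric law.

The statistic $\Lambda_{k,t}$ is unchanged by permutations of the first $k$ entries of any row. Condition on the later entries, and use (A.3) at time $k$, to obtain

$$E_t^*\big[e^{\Lambda_{k,t}}1\{T\ge t\}\big]\le E_t^*\big[e^{\Lambda_{k,t}}1\{T>k\}\big]\le(1-\alpha)^{k-m_0}.$$

Also $E(1+\nu^2U)^{-2}=(1+\nu^2)^{-1}$, and $(1-\alpha)^{-(\nu-1)}\le e$ for $\nu\le1/\alpha$. Therefore

$$\alpha e^{H_t}\le E_t^*(e^{M_t}\mid T\ge t)\le e\sum_{1\le\nu\le1/\alpha}\frac1{\nu\{1-\log_2(\alpha\nu)\}^2}\le\frac{e\pi^2}6<5.$$

Here we used that $\sum1/\nu\le1$ over each block $2^{-j-1}<\alpha\nu\le2^{-j}$, $j\ge0$. □

### A.2. The information number

**Lemma 2** *Assume C1, $s\in[s_0,s_1]$, $R\to\infty$ and $R=O(n)$.*

*(i) $\mathcal K\asymp X^2/(X+R)$.*

*(ii) The minimizer in (3.1) is $v_r=w_r^*/(1-w_r^*)$, where $w_r^*=\lambda_*\{1-(h_*\omega_r)^{2s}\}_+$ for some $\lambda_*\in(0,1)$ and $h_*\ge0$. It satisfies $\sum_rv_r=X$. With $G_*=\lambda_*X\{1-(h_*R)^{2s}\}$,*

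$$2\mathcal K=G_*-\sum_r\kappa(w_r^*)\le G_*\le\lambda_*X\le C_0\mathcal K. \tag{A.4}$$

*In particular, $\lambda_*\asymp X/(X+R)$ and $\lambda_*^2R\asymp\min(\mathcal K,R)$.*

*(iii) If $X'\le(1+\eta)X$ and $Y'\ge(1-\eta)Y$, with $\eta$ small, then $\mathcal K(X',Y')\le(1+C_1\eta)\mathcal K$.*

*(iv) If $R=o(X)$, then $\mathcal K\sim X/2$. For the cosine basis with $X=o(R)$ and $R=o(n)$, relation (4.1) holds.*

*Proof.* (i) Note that $\Psi(v)\asymp v^2/(1+v)$. For the upper bound, spread $X$ equally over the indices with $\omega_r\le R$, whose number is of order $R$. For the lower bound, every feasible $v$ puts mass at least $X/2$ on the $O(R)$ indices with $\omega_r^{2s}\le2R^{2s}$. Apply Jensen's inequality on those indices.

(ii) For $w<1$, the minimum of $\Psi(v)-wv$ over $v\ge0$ is $-\kappa(w_+)$, attained at $v=w_+/(1-w_+)$. For $w\ge1$, the infimum is $-\infty$. Since $\omega_1=0$, the convex program (3.1) is strictly feasible, and Lagrange duality gives

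$$2\mathcal K(X,Y)=\max_{0\le\lambda<1,\ \mu\ge0}\Big[\lambda X-\mu Y-\sum_r\kappa\{(\lambda-\mu\omega_r^{2s})_+\}\Big]. \tag{A.5}$$

A maximizer has $\lambda_*>0$, because $\mathcal K>0$. Write $\mu_*=\lambda_*h_*^{2s}$. The optimality conditions give the minimizer and all of (A.4) except its last inequality. For that inequality, (A.5) shows that $2\mathcal K(2X,Y)\ge2\mathcal K+\lambda_*X$, while $\mathcal K(2X,Y)\asymp\mathcal K$ by (i). The orders of $\lambda_*$ and $\lambda_*^2R$ follow from (A.4) and (i).

(iii) By monotonicity, take equality in both constraints. Let $\mathcal K'=\mathcal K(X',Y')$, with multipliers $\lambda'$ and $\mu'$. Then $2\mathcal K\ge2\mathcal K'-\eta(\lambda'X+\mu'Y)$ by (A.5), and $\mu'Y'\le\lambda'X'\le C_0\mathcal K'$ by (A.4).

(iv) The choice $v_1=X$ gives $\mathcal K\le X/2$. The choice $\lambda=1-\eta$, $\mu=\eta R^{-2s}$ gives $2\mathcal K\ge(1-2\eta)X-O(R)$ for each fixed $\eta$. This proves the first claim.

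For the cosine basis, put $u_r=\{1-(h\omega_r)^{2s}\}_+$ with $h\asymp1/R$. Riemann sums give

$$\sum u_r\sim\frac{2s}{\pi h(2s+1)},\qquad \frac{\sum(h\omega_r)^{2s}u_r}{\sum u_r}\sim\frac1{4s+1},\qquad \frac{\sum u_r^2}{\sum u_r}\sim\frac{4s}{4s+1}.$$

If $(hR)^{2s}=(1+\eta)/(4s+1)$, then $v_r=Xu_r/\sum u_r$ is eventually feasible. Since $\Psi(v)\le v^2/2$, we get $\mathcal K\le\{(1+\eta)^{1/(2s)}+o(1)\}a_sX^2/R$.

Conversely, take $(hR)^{2s}=1/(4s+1)$, $\lambda=X/\sum u_r\to0$ and $\mu=\lambda h^{2s}$ in (A.5). Since $\kappa(w)\sim w^2/2$ as $w\to0$, we get $\mathcal K\ge(1-o(1))a_sX^2/R$. □

Write $\|u\|_w^2=\sum_rw_r\theta_r^2(u)$.

**Lemma 3** *Assume the conditions of Lemma 2 and $\mathcal K\to\infty$, and fix $\eta\in(0,1)$. There is a fixed $q$ such that, for large $n$, some weights (2.3) satisfy $w_r\le w_r^*$, vanish for $\omega_r>qR$, and have*

$$\|u\|_w^2\ge(1-\eta)\frac{G_*}X\|u\|_n^2\quad\text{whenever}\quad\sum_r\omega_r^{2s}\theta_r^2(u)\le R^{2s}\|u\|_n^2. \tag{A.6}$$

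*Paired with any fixed score, these weights have $-\ln p\le(1+o(1))\ln\ln R+o(\mathcal K)$.*

*Proof.* By (A.4), $1-(h_*R)^{2s}\ge2/C_0$. On the grids in (2.3), round $s$ down to $s'=j_1/q$, round $\max\{h_*,1/(qR)\}$ up to $h$, and round $\lambda_*$ down to $\lambda$. Then $h\asymp1/R$ and $j_2=O(\ln R)$. Also $1\le j_3=O(\ln\mathcal K)$, because $\lambda_*^2/h\asymp\min(\mathcal K,R)\to\infty$. This gives the bound on $-\ln p$, the support of $w$, and the inequality $w_r\le w_r^*$.

For $0\le x\le1$, concavity in $s$ gives $1-x^{2s'}\ge(s'/s)(1-x^{2s})$. Hence $w_r\ge\lambda(s'/s)\{1-(h\omega_r)^{2s}\}$ for every $r$. For $u$ as in (A.6), it follows that

$$\|u\|_w^2\ge\lambda(s'/s)\{1-(hR)^{2s}\}\|u\|_n^2.$$

Finally, $\lambda\ge e^{-1/q}\lambda_*$, $s'\ge s-1/q$, and $(hR)^{2s}\le e^{2s/q}\{(h_*R)^{2s}+q^{-2s}\}$. So (A.6) holds when $q$ is large. □

### A.3. Power

**Lemma 4** *Assume C1–C3 and $\mathcal K\to\infty$. Let $\tau\le k<t$, with $k/\tau\to1$ and $nk(t-k)/t\sim N$. Then, for each $\eta>0$, uniformly over $\delta\in\Theta(s,L,\rho)$,*

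$$\Pr\{\Lambda_{k,t}\ge(1-\eta)\mathcal K-(1+\eta)\ln\ln R\}\to1.$$

*Proof.* Write $\delta_i=\delta(x_i)$ and $\zeta=\|\delta\|_n^2/\rho^2\ge1$. We may assume that $\zeta$ is bounded or tends to infinity.

*Step 1: a bound for any fixed score.* Take weights from Lemma 3, and put $\mathbf P=\mathbf P_{qR}$. Let $\sigma_i^2$ be the IC variance of $z_{ij}$, and let $\Delta_i$ be the change in its mean caused by the shift. Then $\mu=E\mathbf Z=\sqrt m(\tau/k)\Delta$, so

$$G:=\mu^T\mathbf W\mu=(1+o(1))N\|\Delta\|_w^2.$$

Each $Z_i$ is a linear combination of independent bounded variables, with squared coefficients summing to one. Its fourth central moment is therefore bounded. Also,

$$A_i=\sum_{j=k+1}^t\frac{b_j}m\Big\{\frac{j-1}{3j}(z_{ij}-\bar z_{i,j-1})^2+\frac23\hat\sigma_{ij}^2\Big\} \tag{A.7}$$

is bounded. When $\delta_i=0$, both $\mathrm{Var}\,Z_i$ and $EA_i$ equal $\sigma_i^2$. Since the score is bounded and Lipschitz, in general both equal $\sigma_i^2+O(|\delta_i|)$.

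By (A.1) and Lemma 2, $W_{ii}\le C\lambda R/n$ and $\mathrm{tr}\,\mathbf W^2\le C\lambda^2R\le C\mathcal K$. So $\mathbf Z^T\mathbf{WZ}-\mathrm{tr}(\mathbf{WA})$ has mean $G+O(\lambda R\|\delta\|_n)$. The error term is $o(\sqrt{\zeta\mathcal K})$, because $R\rho^2\to0$. By (A.2) and the independence of the $A_i$, the variance is $O(G+\mathcal K)$.

On the event $\{\mathbf{PAP}\preceq\mathbf P\}$, we have $\mathbf{WAW}\preceq\mathbf W^2$. On this event, therefore,

$$Q_{k,t}\ge G-\sum_r\kappa(w_r^*)+O_p\big(\sqrt G+\sqrt{\zeta\mathcal K}\big). \tag{A.8}$$

*Step 2: bounded $\zeta$.* The splines in our list are dense in the $C^1$ norm among compactly supported $C^1$ functions. So one of them satisfies $E\chi^2(\varepsilon)<1$ and $\gamma:=E\chi'(\varepsilon)>\{(1-\eta)\mathcal I\}^{1/2}$. By C3, we can fix a rational polynomial $\tilde g$ so close to $g_0$ that, for large $n$, the score $\chi(y-\tilde g(x))$ has

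$$\max_i\sigma_i^2\le1-c,\qquad \max_i\big|E\chi'\{\varepsilon+g(x_i)-\tilde g(x_i)\}-\gamma\big|\le\eta\gamma.$$

Taylor's formula gives $|\Delta_i-\gamma\delta_i|\le\eta\gamma|\delta_i|+C\delta_i^2$. Applying the last bound in (A.1) to the quadratic remainder, we obtain

$$\|\mathbf P(\Delta-\gamma\delta)\|_n\le\eta\gamma\|\delta\|_n+C\sqrt R\,\|\delta\|_n^2=(\eta+o(1))\gamma\|\delta\|_n.$$

By (A.4), $\|u\|_w^2\le\lambda\|\mathbf Pu\|_n^2\le C_0(G_*/X)\|\mathbf Pu\|_n^2$ for every $u$. The vector $\delta$ satisfies the condition in (A.6). The triangle inequality for $\|\cdot\|_w$ now yields, for small $\eta$ and large $n$,

$$G\ge(1-C_1\eta)G_*. \tag{A.9}$$

It remains to check that $\mathbf{PAP}\preceq\mathbf P$ with probability tending to one. If $u=\mathbf Pu$ and $\|u\|_n=1$, then $n^{-1}\sum|\delta_i|u_i^2\le\|u\|_\infty\|\delta\|_n\le C\sqrt R\,\|\delta\|_n\to0$. Hence $\mathbf P(E\mathbf A)\mathbf P\preceq(1-c+o(1))\mathbf P$.

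By (A.7), changing the single value $z_{il}$ changes $mA_i$ by at most

$$e_l=C\Big(b_l1\{l>k\}+\sum_{j>\max(k,l)}b_j/j\Big).$$

Here $\max_le_l\le C$ and $\sum_le_l\le Cm$, so $\sum_le_l^2\le Cm$. The bounded differences inequality (McDiarmid (1989)) gives $\Pr(m|A_i-EA_i|>x)\le2\exp(-2x^2/\sum_le_l^2)$. Thus $E(A_i-EA_i)^4\le Cm^{-2}$.

Expand the fourth power below. Only terms whose indices are paired have nonzero mean, and $P_{il}^2\le P_{ii}P_{ll}$. So

$$E\,\mathrm{tr}\{\mathbf P(\mathbf A-E\mathbf A)\mathbf P\}^4\le\frac C{m^2}\sum_{i,l}P_{ii}P_{ll}P_{il}^2\le\frac{CR^3}{N^2}\le\frac{C(R\rho^2)^2}{\mathcal K}\to0,$$

where we used $\mathcal K\le CX^2/R$. The event therefore has probability tending to one. By (A.4), (A.8) and (A.9), $Q_{k,t}\ge2\mathcal K-2C_0C_1\eta\mathcal K$ with probability tending to one.

*Step 3: $\zeta\to\infty$.* Use the score $\psi_1$. By (A.7), $A_i\le1$, so the event in (A.8) always occurs. The function $a\mapsto E\tanh'(\varepsilon+a)$ is positive and continuous, and $g$ and $\delta$ are bounded. Hence $\Delta_i\delta_i\ge c\delta_i^2$ and $|\Delta_i|\le|\delta_i|$.

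Since $\|\delta-\mathbf P_{KR}\delta\|_n\le K^{-s}\|\delta\|_n$, a large fixed $K$ gives

$$\|\mathbf P_{KR}\Delta\|_n\|\delta\|_n\ge\langle\Delta,\mathbf P_{KR}\delta\rangle_n\ge(c/2)\|\delta\|_n^2.$$

Apply Lemma 3 and Step 1 with $KR$ in place of $R$ and the same $X$. This changes $\mathcal K$ by a bounded factor. Inequality (A.6) now applies to $\mathbf P_{KR}\Delta$, and it gives $G\ge c\zeta\mathcal K$. As $\sum\kappa(w_r^*)=O(\mathcal K)$, (A.8) shows that $Q_{k,t}/\mathcal K\to\infty$ in probability.

In both cases, the lemma follows from the penalty bound in Lemma 3, since $\eta$ is arbitrary. □

*Proof of Theorem 2.* Put $\ell=\ln(\beta^{-1}\ln R)\to\infty$. By hypothesis and Lemma 4, there is an $\epsilon>0$ such that

$$\Pr\{\Lambda_{k,t}\ge\ln(1/\beta)+\epsilon\ell\}\to1 \tag{A.10}$$

along every sequence $(k,t)$ allowed in that lemma. This proves (i).

For (ii), consider the integer pairs with

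$$\tau\le k\le\tau+d/\ell,\qquad \tau+d-d/\ell\le t\le\tau+d.$$

There are at least $(d/\ell)^2$ of them. By C4, for large $n$ they are all used by the chart, and they satisfy the conditions of Lemma 4 uniformly.

Choose the pair with the smallest $U_{k,t}$. The choice is independent of the data, so (A.10) holds for it. With probability at least $1-e^{-\ell}$, this pair has $d^2U_{k,t}\le\ell^3$, and then $\ln V_{k,t}\ge\ln d-O(\ln\ell)$. Thus, with probability tending to one,

$$\Lambda_{k,t}+\ln V_{k,t}\ge\ln(1/\alpha)+\epsilon\ell-O(\ln\ell)>\ln(5/\alpha).$$

By Theorem 1, this event forces $T\le\tau+d$. It depends only on the unordered rows at time $\tau$, the later profiles, and the later $U$'s. By (A.3), it is independent of $\{T>\tau\}$. Its conditional probability therefore also tends to one. □

### A.4. Lower bounds

We use Gaussian priors as in Ermakov (1990), and we average over frequency bands as in Spokoiny (1996) and Ingster and Suslina (2003). The reduction from a chart to a test over a window follows the idea of Lai (1998). The additional work is to control a non-Gaussian mixture likelihood when the level $\beta$ may be very small.

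Put $\ell=\ln(J/\beta)$. Let $c_j$ be finitely many constants with $|c_j|\le1$, such that $m=\sum_jc_j^2\ge1/2$ and $nm\sim N$. Let $P_\delta$ be the law of the array $g_0(x_i)+c_j\delta(x_i)+\varepsilon_{ij}$.

**Lemma 5** *Assume the conditions of Theorem 3, and either (a) $\ln J=o(\ell)$ or (b) $\ell=O(\ln J)$. There is a prior on $\bigcup_l\Theta_l$, supported where $\|\delta\|_\infty^2\le C\max_lR_l\rho_l^2$, whose mixture $\bar P$ satisfies $\bar E\varphi\le E_0\varphi+o(1)$, uniformly over tests $\varphi$ with $E_0\varphi\le\beta$.*

*Proof.* By Lemma 2(iii), we may take $N=nm$ and $\max_l\mathcal K_l\le(1-4\epsilon)\ell$ for some fixed $\epsilon>0$.

In case (a), keep only the first class. In case (b), keep the classes with $l>J/2$. For these, eventually $R_l\ge2^{J/2-1}$, so $\ell=o(R_l)$. Lemma 2(i) then gives $X_l\le C(R_l\ell)^{1/2}=o(R_l)$. Steps 1–3 treat one retained class, uniformly, and omit its index.

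*Step 1: the prior.* Fix $\eta<1/4$ so small that $\mathcal K\{(1+3\eta)X,(1-\eta)Y\}\le(1-3\epsilon)\ell$. Let $v$ be the minimizer of this program, and let $\lambda$ be its multiplier. By Lemma 2,

$$v_r/(1+v_r)\le\lambda,\qquad \lambda R\le CX,\qquad \lambda^2R\le C\ell.$$

Set $v_r=0$ for $\omega_r>KR$. In case (b), where $\max_rv_r\le CX/R\to0$, also set $v_r=0$ for $\omega_r\le R/K$. For a large fixed $K$, each deletion removes mass at most $\eta X$. Put $w_r=v_r/(1+v_r)$.

Fix $M$ such that $v\le(1+\epsilon)\Psi(v)$ for all $v>M$, and let $\mathcal G=\{r:v_r\le M\}$. Then

$$\sum_{\mathcal G}v_r^2+\sum_{\mathcal G^c}v_r\le C\min(\ell,X^2/R). \tag{A.11}$$

Under the prior $\Pi$, let $\vartheta_r\sim N(0,v_r)$ independently for $r\in\mathcal G$, and let $\vartheta_r=\sqrt{v_r}$ otherwise. Put

$$\delta=(N\mathcal I)^{-1/2}\sum_r\vartheta_r\phi_r,\qquad \Xi=m\sum_i|\delta_i|^3.$$

By C1, the random part of $\delta_i$ has variance at most $C\lambda R/N\le C\rho^2$. It contributes at most $CN\rho^3\le CX\rho$ to $E_\Pi\Xi$. The deterministic part has supremum at most $C\sqrt R\rho$, so by (A.11) it contributes at most $C\sqrt R\rho\,\ell$. Lemma 2(i) gives $X\le C(\sqrt{R\ell}+\ell)$, and hence $E_\Pi\Xi=o(\ell)$. In case (b) there is no deterministic part, and $E_\Pi\Xi\le C(R\rho^2\ell)^{1/2}\to0$ by (3.2).

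By (A.11) and the inequalities of Chebyshev and Markov, there is a set $\mathcal T$ with $\Pi(\mathcal T)\to1$ on which

$$X\le|\vartheta|^2\le2X,\qquad \sum_r\omega_r^{2s}\vartheta_r^2\le Y,\qquad \sum_{\mathcal G}w_r\vartheta_r^2\le\sum_{\mathcal G}w_rv_r+\ell^{2/3},\qquad \Xi\le\Xi_0.$$

Here $\Xi_0=o(\ell)$, and $\Xi_0=o(1)$ in case (b). On $\mathcal T$, (A.1) gives $\|\delta\|_\infty^2\le CR\rho^2$, so $\delta\in\Theta(s,L,\rho)$ for large $n$.

*Step 2: the likelihood at a fixed $\vartheta\in\mathcal T$.* By C5, $D_a$ is Cauchy in $L_2(F)$ as $a\to0$. Its limit $D_0$ has mean zero, variance $\mathcal I$ and, by Fatou's lemma, a finite fifth absolute moment. Moreover,

$$ED_aD_0=\mathcal I+O(|a|),\qquad E(D_a-D_0)^2=O(|a|). \tag{A.12}$$

Put $a_{ij}=c_j\delta_i$ and $e_{ij}=y_{ij}-g_0(x_i)$, and define

$$\tilde Z_i=(m\mathcal I)^{-1/2}\sum_jc_jD_0(e_{ij}),\qquad S_r=n^{-1/2}\sum_i\phi_r(x_i)\tilde Z_i.$$

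Let $\mathcal L_\vartheta=dP_\delta/dP_0$. Since $\ln(1+x)\le x-x^2/2+x^3/3$,

$$\ln\mathcal L_\vartheta-\vartheta^TS+\frac{|\vartheta|^2}2\le\sum a(D_a-D_0)-\frac12\sum a^2(D_a^2-\mathcal I)+\frac13\sum|aD_a|^3. \tag{A.13}$$

The sums are over $(i,j)$, with $a=a_{ij}$ and the functions evaluated at $e_{ij}$.

Under $P_\delta$, the variable $e_{ij}$ has density $(1+aD_a)f$. By C5 and (A.12), each term of the first two sums has mean and variance $O(|a|^3)$. Each term of the last sum has mean $O(|a|^3)$. Since $\sum|a_{ij}|^3\le\Xi_0$, the right side of (A.13) is $o_p(\ell)$.

The same calculation gives

$$E\tilde Z_i=\sqrt{m\mathcal I}\,\delta_i+O(\sqrt m\,\delta_i^2),\qquad \mathrm{Var}\,\tilde Z_i=1+O(|\delta_i|),$$

and the fourth central moments of the $\tilde Z_i$ are bounded. Hence $|ES-\vartheta|^2\le Cm\sum_i\delta_i^4=o(\ell)$.

*Step 3: a bounded mixture.* Let $\Gamma=\int\exp(u^TS-|u|^2/2)\,\Pi(du)$. Direct integration gives

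$$\ln\Gamma=\frac12\sum_{\mathcal G}\{w_r(S_r^2-1)-\kappa(w_r)\}+\sum_{\mathcal G^c}\big(\sqrt{v_r}S_r-v_r/2\big).$$

Under $P_\delta$, C1 gives

$$\Big|\sum_{\mathcal G}w_r(\mathrm{Var}\,S_r-1)\Big|\le C\lambda R\|\delta\|_n=o(\sqrt\ell).$$

By (A.11) and the Cauchy–Schwarz inequality, replacing $ES$ by $\vartheta$ changes the mean of $\ln\Gamma$ by $o(\ell)$. Since $w_rv_r-\kappa(w_r)=\Psi(v_r)$, it follows that

$$E_\delta\ln\Gamma\le\frac12\sum_{\mathcal G}\Psi(v_r)+\frac12\sum_{\mathcal G^c}v_r+o(\ell)\le(1-2\epsilon+o(1))\ell.$$

Also $\mathrm{Var}_\delta\ln\Gamma=O(\ell)$, by (A.2) and (A.11). Therefore, uniformly on $\mathcal T$, the event

$$\mathcal A_\vartheta=\big\{\ln\mathcal L_\vartheta\le\vartheta^TS-|\vartheta|^2/2+\epsilon\ell/2,\ \ \ln\Gamma\le(1-3\epsilon/2)\ell\big\}$$

has $P_\delta$-probability tending to one. The truncated mixture $\tilde{\mathcal L}=\int_{\mathcal T}\mathcal L_\vartheta1_{\mathcal A_\vartheta}\Pi(d\vartheta)$ thus satisfies

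$$\tilde{\mathcal L}\le e^{(1-\epsilon)\ell},\qquad E_0\tilde{\mathcal L}\to1.$$

It is at most the mixture likelihood ratio under $\Pi(\cdot\mid\mathcal T)$, so the two differ by $o(1)$ in $L_1(P_0)$.

*Step 4: conclusion.* In case (a), use the prior $\Pi(\cdot\mid\mathcal T)$. Then

$$\bar E\varphi\le\beta e^{(1-\epsilon)\ell}+o(1)=Je^{-\epsilon\ell}+o(1)\to0.$$

In case (b), average these conditional priors over the retained classes. By (3.2), shifts $\delta$ and $\delta'$ from different classes eventually use disjoint frequencies, so $\sum a_{ij}a'_{ij}=0$. By C5,

$$E_0\mathcal L_\vartheta\mathcal L_{\vartheta'}=\prod_{i,j}\big(1+a_{ij}a'_{ij}ED_{a_{ij}}D_{a'_{ij}}\big)\le e^{C\Xi_0}=1+o(1).$$

The average $\bar{\mathcal L}$ of the truncated mixtures therefore satisfies $E_0(\bar{\mathcal L}-1)^2\le2e^{(1-\epsilon)\ell}/J+o(1)$. By the Cauchy–Schwarz inequality,

$$\bar E\varphi\le E_0\varphi+\{\beta E_0(\bar{\mathcal L}-1)^2\}^{1/2}+o(1)=E_0\varphi+o(1).\qquad\square$$

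*Proof of Theorem 3.* By passing to subsequences, we may assume that case (a) or case (b) of Lemma 5 holds.

Put $t=\tau+d$. Take $c_j=-d/t$ for $j\le\tau$, and $c_j=\tau/t$ for $\tau<j\le t$. Then $n\sum c_j^2=N$, and $P_\delta$ is model (2.1) with $g=g_0-(d/t)\delta$. For large $n$, this $g$ lies in the stated neighborhood of $g_0$. Lemma 5 now proves (i).

For (ii), put $\beta'=1-(1-\alpha)^d\le\beta$. We may assume that either $\tau/d\to\infty$ or $\tau=O(d)$.

If $\tau/d\to\infty$, take $g=g_0$. Let $\varphi$ be the conditional probability of $\{T'\le t\}$, given $\{T'>\tau\}$ and the last $d$ profiles. This function of those profiles does not depend on $\delta$, and $E_0\varphi\le\beta'$. Since $nd\sim N$, Lemma 5 applies to the last $d$ profiles with $c_j=1$, and it gives the claim.

If $\tau=O(d)$, use the constants $c_j$ from part (i). The first $\tau$ profiles are IC under every $P_\delta$, so C4 gives $P_\delta(T'>\tau)\ge(1-\alpha)^\tau\ge c$. Also,

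$$P_0(\tau<T'\le t)\le\beta'P_0(T'>\tau).$$

If $\beta\to0$, Lemma 5 gives $\bar P(\tau<T'\le t)\to0$. If $\beta$ is bounded away from zero, Lemma 5 also applies with $\beta$ replaced by one, so the total variation distance between $\bar P$ and $P_0$ tends to zero. In either case,

$$\frac{\bar P(\tau<T'\le t)}{\bar P(T'>\tau)}\le\beta'+o(1).$$

The left side is a weighted average of $P_\delta(T'\le t\mid T'>\tau)$ over the support of the prior. This proves (ii). □
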